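\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb,mathtools}
\usepackage{thmtools,thm-restate}

\newcommand{\tol}[1]{\lceil #1\rceil}
\newcommand{\Qi}{Q_{inv}}
\newcommand{\Runs}{\mathit{Runs}}

\begin{document}
\title{On the tolerance of invariant controllers:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the tolerance of invariant controllers}
\institute{}
\maketitle

\begin{abstract}
A controller that keeps a discrete system safe may fail to do so once transitions are added to the model.
Meira-G\'oes, Kang, Lafortune and Tripakis order such perturbations first by the controlled runs they generate and then by inclusion.
For an invariance property whose safe set contains the initial states, they prove that the tolerance of an invariant controller consists of one explicitly given perturbation.
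In this paper, we give a short direct proof of their theorem, with no added hypothesis and no auxiliary lemma.
The proof rests on the fact that a safe run only uses transitions between safe states.
It also shows that, for an arbitrary controller enforcing the property, their formula gives the tolerance exactly when the controller tolerates the addition of all transitions between safe states.
\keywords{Tolerance \and labeled transition systems \and invariance properties.}
\end{abstract}

\section{Introduction}
A controller is verified against a model, and the real environment may have moves that the model omits.
For example, a rover that is told to stay at its dock may slip away from it.
Meira-G\'oes, Kang, Lafortune and Tripakis~\cite{MKLT21,MKLT23} represent such moves by sets of extra transitions, called \emph{perturbations}.
They define the \emph{tolerance} of a controller as the family of maximal perturbations under which it still enforces a given property, where maximality refers to an order that compares controlled runs first.

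Their main theorem \cite[Theorem~1]{MKLT21} treats invariance properties and \emph{invariant} controllers, which never enable an action that can leave the safe set in the nominal model.
It says that the tolerance then has one element, and it gives a formula $\tol{f}$ for that element.
For finite-memory controllers, this turns the computation of tolerance into a reachability problem.

The proof in~\cite{MKLT21} has two stages.
The first shows that there is only one maximal perturbation, by restricting two hypothetical ones, merging the restrictions, and obtaining a third that dominates one of the two.
The second uses this uniqueness to identify the element.
Separate lemmas show that the tolerance is well defined.
This leads us to ask:
\emph{Can $\tol{f}$ be compared directly with every tolerable perturbation?}

In this paper, we show that it can.
The first stage and the lemmas then become unnecessary, because existence, uniqueness and the formula all follow from that one comparison.
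Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of the theorem of~\cite{MKLT21} in its full generality (Theorem~\ref{thm:main});
\item We read off from the proof a necessary and sufficient condition for the same formula to hold when the controller enforces the invariance property but need not be invariant (Proposition~\ref{prop:exact}).
\end{itemize}

\section{Motivating example}\label{sect:motivating}
The following scenario is a smaller version of Examples~3 and~4 of~\cite{MKLT21}.
A rover can be at its dock (state $1$), on a ledge (state $2$), or in a ditch (state $3$).
It starts at the dock and must avoid the ditch.
Its only action is $h$, ``head home'', with nominal transitions $(1,h,1)$ and $(2,h,1)$.
The controller enables $h$ in states $1$ and $2$, and nothing in state $3$.

The perturbation $d_1=\{(1,h,2)\}$ lets the rover slip onto the ledge, which is harmless.
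The perturbation $d_2=\{(2,h,3)\}$ lets it fall from the ledge, which is also harmless because the ledge is never reached.
Under $d_1\cup d_2$, however, the rover can end up in the ditch.

Thus no tolerable perturbation contains all the others.
But $d_2$ is tolerable only because it comes with fewer safe runs than $d_1$.
Our proof shows that, for invariant controllers, a tolerable perturbation can fail to be contained in $\tol{f}$ only by missing some safe run.

\section{Preliminaries}\label{sect:preliminaries}
The definitions in this section and the next are those of~\cite{MKLT21}.

\subsubsection*{Labeled transition systems}
A \emph{labeled transition system} (LTS) $T=\langle Q,Act,R,I\rangle$ has finite sets $Q$ of states and $Act$ of actions, transitions $R\subseteq Q\times Act\times Q$, and a nonempty set $I\subseteq Q$ of initial states.
A \emph{run} is a sequence $x_0a_0x_1a_1\dots$, either infinite or ending in a state, with $x_0\in I$ and every step $(x_i,a_i,x_{i+1})$ in $R$.
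Its \emph{path} is $x_0x_1\dots$.
We abbreviate $x_0\dots x_n$ to $x_{0\dots n}$.

\subsubsection*{Control strategy}
A \emph{controller} is any function $f:Q^+\to 2^{Act}$; its memory need not be finite.
It \emph{enables $a$ after} a finite run with path $x_{0\dots n}$ if $a\in f(x_{0\dots n})$.
A run is \emph{controlled} if $a_i\in f(x_{0\dots i})$ at every step.
We write $\Runs(T|f)$ for the set of controlled runs and $Paths_{fin}(T|f)$ for the set of paths of the finite ones.
Every prefix of a controlled run that ends in a state is again a controlled run.

\subsubsection*{Property}
An \emph{invariance property} is a set $P=\Qi^*\cup\Qi^\omega$ with $\Qi\subseteq Q$.
As in~\cite{MKLT21}, we assume throughout that $I\subseteq\Qi$.
We call a run \emph{safe} if all its states lie in $\Qi$.
The notation $T|f\models P$ means that every run in $\Runs(T|f)$ is safe.

\section{Tolerance against perturbations}\label{sect:tolerance}
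From now on, $T$, $f$ and an invariance property $P$ are fixed.

\subsection{Perturbations}
\begin{definition}
A \emph{perturbation} is a set $d\subseteq Q\times Act\times Q$.
It gives the LTS $T_d:=\langle Q,Act,R\cup d,I\rangle$, and we write $\Runs_d:=\Runs(T_d|f)$.
We call $d$ \emph{tolerable} if every run in $\Runs_d$ is safe.
\end{definition}
Adding transitions removes no controlled run, so $d\subseteq d'$ implies $\Runs_d\subseteq\Runs_{d'}$.

\subsection{Comparing perturbations}
\begin{definition}\label{def:order}
We write $d\preceq d'$ if either
\begin{enumerate}
\item[(i)] $\Runs_d\subsetneq\Runs_{d'}$, or
\item[(ii)] $\Runs_d=\Runs_{d'}$ and $d\subseteq d'$.
\end{enumerate}
\end{definition}
This relation is antisymmetric: if $d\preceq d'\preceq d$, then the two sets of runs coincide, and so $d\subseteq d'\subseteq d$.

\begin{remark}
In \cite[Definition~4]{MKLT21}, clause (ii) is printed with an implication sign in place of ``and''.
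Taken literally, it would hold whenever the two sets of runs differ.
Definition~\ref{def:order} is the partial order that~\cite{MKLT21} describes in words right after that definition and uses in its examples and proofs.
\end{remark}

\subsection{Tolerance definition}
\begin{definition}\label{def:tolerance}
Suppose that $T|f\models P$.
The \emph{tolerance} $\Delta(T,f,P)$ is a family $\Delta$ of perturbations such that:
\begin{enumerate}
\item every member of $\Delta$ is tolerable;
\item every tolerable $d$ satisfies $d\preceq d'$ for some $d'\in\Delta$;
\item no two distinct members $d,d'$ of $\Delta$ satisfy $d\preceq d'$.
\end{enumerate}
\end{definition}
We do not assume that such a family exists or is unique.
A statement $\Delta(T,f,P)=\{d\}$ below means that $\{d\}$ satisfies these conditions and that no other family does.

\section{Tolerance with respect to invariance properties}\label{sect:invariance}
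\subsection{Greatest tolerable perturbation}
\begin{definition}[\cite{MKLT21}]\label{def:invariant}
The controller $f$ is \emph{invariant} if, whenever $a\in f(x_{0\dots n})$ for some $x_{0\dots n}\in Q^+$, we have $x_n\in\Qi$ and every transition $(x_n,a,q')\in R$ has $q'\in\Qi$.
\end{definition}

For any controller $f$, define
\begin{align*}
\Omega&:=\Qi\times Act\times\Qi,\\
F(q)&:=\{a\in Act\mid \exists x_{0\dots n}\in Paths_{fin}(T_\Omega|f).\ x_n=q\wedge a\in f(x_{0\dots n})\},\\
\tol{f}&:=(Q\times Act\times Q)\setminus\{(q,a,q')\mid q\in\Qi,\ a\in F(q),\ q'\notin\Qi\}.
\end{align*}
In words, $a\in F(q)$ when $f$ enables $a$ after some finite run in $\Runs_\Omega$ that ends in $q$.
The perturbation $\tol{f}$ omits exactly the transitions by which such an action would leave $\Qi$.

\begin{restatable}[Meira-G\'oes, Kang, Lafortune, Tripakis]{theorem}{thmmain}\label{thm:main}
Let $T$ be an LTS, let $P$ be an invariance property with $I\subseteq\Qi$, and let $f$ be an invariant controller.
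Then $T|f\models P$ and $\Delta(T,f,P)=\{\tol{f}\}$.
\end{restatable}

The proof is in the Appendix.
Its starting point is that every safe controlled run, under any perturbation, is already a run under $\Omega$.
So $F$ records every action that can be enabled along a safe run, and $\tol{f}$ allows all the safe runs and no others.
A tolerable perturbation therefore either has fewer runs than $\tol{f}$, or has the same runs and must omit every transition that $\tol{f}$ omits.
These are the two clauses of Definition~\ref{def:order}.

\begin{example}\label{ex:rover}
For the rover of Section~\ref{sect:motivating}, $\Qi=\{1,2\}$ and $F(1)=F(2)=\{h\}$.
Hence $\tol{f}$ consists of all transitions except $(1,h,3)$ and $(2,h,3)$.
The perturbation $d_2$ is not contained in $\tol{f}$.
Still, $d_2\preceq\tol{f}$ by clause (i), since the run $1h2$ is possible under $\tol{f}$ but not under $d_2$.
\end{example}

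\subsection{Controllers that are not invariant}
The proof uses Definition~\ref{def:invariant} only once, to rule out a nominal transition that leaves $\Qi$.
Asking what that step needs gives the exact range of the formula.

\begin{restatable}{proposition}{propexact}\label{prop:exact}
Let $T$ be an LTS, let $P$ be an invariance property with $I\subseteq\Qi$, and let $f$ be any controller with $T|f\models P$.
Then $\Delta(T,f,P)=\{\tol{f}\}$ if and only if $\Omega$ is tolerable.
\end{restatable}

\begin{example}
Replace the nominal transition $(2,h,1)$ of the rover by $(2,h,3)$.
The nominal controlled system stays at the dock, so it is still safe.
Under $\Omega$ it has the unsafe run $1h2h3$, and the formula no longer gives the tolerance.
\end{example}

\section{Related work}\label{sect:related}
The closest work is~\cite{MKLT21}.
The definitions, the statement of Theorem~\ref{thm:main}, and the objects $\Omega$, $F$ and $\tol{f}$ all come from there.
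So does the intuition that $\Omega$ generates the most safe behavior.
The second stage of the proof in~\cite{MKLT21} asserts that $\Omega$ and $\tol{f}$ have the same runs, and it ends with a case distinction that corresponds to our Step~2.
There, the case distinction is applied to the member of $\Delta$ after its uniqueness has been established.
Our change is to apply it to an arbitrary tolerable perturbation, with the facts about runs proved in full.
This removes the restriction and merging argument, and it needs none of Proposition~1, Lemma~1 and Lemma~2 of~\cite{MKLT21}.
The journal version~\cite{MKLT23} also studies the trade-off between tolerance and permissiveness.
Its full text was not available to us, so our comparison of proofs refers to~\cite{MKLT21}.

Later work~\cite{MDKLT23,SLKM26} considers regular safety properties and orders perturbations by inclusion alone.
Several maximal perturbations can then coexist, and Theorem~\ref{thm:main} does not cover that setting.

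Forbidding the environment moves that leave a good region is a familiar idea in the computation of assumptions for games~\cite{AMNS23,CHJ08}.
Those works restrict the edges of a given game, whereas here the controller is fixed and edges are added.
Looking at the first exit from a set, as in our Step~1, is the standard way to establish an invariant; see~\cite{BK08} for background.

\section{Conclusion}\label{sect:conclusion}
We proved the tolerance theorem for invariant controllers by checking directly that $\tol{f}$ is the greatest tolerable perturbation for $\preceq$.
For other controllers enforcing the invariance property, the same argument shows that the formula holds exactly when $\Omega$ is tolerable.

\subsubsection*{Limitations and future work:}
The proof depends on the safety of a run being determined by the set of states it visits.
It does not extend as it stands to general safety or liveness properties.
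Moreover, Proposition~\ref{prop:exact} concerns the particular perturbation $\tol{f}$, and it does not describe the tolerance when $\Omega$ is not tolerable.

\appendix
\section*{Appendix}

\thmmain*
\begin{proof}
Every step of a safe run belongs to $\Omega$, and $\Omega\subseteq\tol{f}$.
Hence, for every perturbation $d$,
\begin{equation}\label{eq:key}
\{\rho\in\Runs_d\mid\rho\text{ is safe}\}\ \subseteq\ \Runs_\Omega\ \subseteq\ \Runs_{\tol{f}}.
\end{equation}

\noindent\emph{Step 1: $\tol{f}$ is tolerable.}
Otherwise, since $I\subseteq\Qi$, there is a run $\rho\,a\,q'\in\Runs_{\tol{f}}$ with $\rho$ safe and $q'\notin\Qi$.
Let $q$ be the last state of $\rho$.
By~\eqref{eq:key}, $\rho\in\Runs_\Omega$, so $a\in F(q)$ and $(q,a,q')\notin\tol{f}$.
Since $f$ is invariant, also $(q,a,q')\notin R$.
Thus the last step of the run is not a transition of $T_{\tol{f}}$, a contradiction.
In particular $T|f\models P$, because $\Runs(T|f)\subseteq\Runs_{\tol{f}}$.

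\smallskip
\noindent\emph{Step 2: every tolerable $d$ satisfies $d\preceq\tol{f}$.}
By~\eqref{eq:key}, $\Runs_d\subseteq\Runs_{\tol{f}}$.
If this inclusion is strict, we are done.
Suppose that it is an equality, and let $(q,a,q')\notin\tol{f}$.
Then $q'\notin\Qi$, and $f$ enables $a$ after some finite run $\rho\in\Runs_\Omega\subseteq\Runs_{\tol{f}}=\Runs_d$ ending in $q$.
If $(q,a,q')$ were in $d$, then $\rho\,a\,q'$ would be an unsafe run in $\Runs_d$.
Hence $d\subseteq\tol{f}$.

\smallskip
By Steps~1 and~2, $\{\tol{f}\}$ satisfies Definition~\ref{def:tolerance}.
If $\Delta$ is any family that does, then all its members are $\preceq\tol{f}$ by condition~1 and Step~2, and one of them is $\succeq\tol{f}$ by condition~2 and Step~1.
That member equals $\tol{f}$ by antisymmetry, and condition~3 excludes all others.
\qed
\end{proof}

\propexact*
\begin{proof}
If $\Delta(T,f,P)=\{\tol{f}\}$, then $\tol{f}$ is tolerable, and so is its subset $\Omega$.
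Conversely, let $\Omega$ be tolerable.
The preceding proof used the invariance of $f$ only to obtain $(q,a,q')\notin R$ in Step~1.
This still holds, since otherwise $\rho\,a\,q'$ would be an unsafe run in $\Runs_\Omega$.
The rest of that proof applies unchanged.
\qed
\end{proof}

\end{document}
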